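\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open problem}

\newcommand{\X}{\mathcal X}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Hc}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Dy}{\mathbb D}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\Emp}{\widehat L}
\newcommand{\WBm}{\mathrm{WB}_{\mathrm{meas}}}
\newcommand{\KWm}{\mathrm{KW}_{\mathrm{meas}}}
\DeclareMathOperator{\tr}{tr}
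\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\sgn}{sgn}

\title{Reversing the Borel--Analytic Bridge in VC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta observed that the symmetrization proof in VC learning needs only null-measurable ghost-gap events, and that Borel-parameterized classes supply them. We ask whether this bridge can be reversed. Up to null sets it can: a class has null-measurable ghost-gap events under a measure $\mu$ if and only if some Borel-parameterized class realizes exactly the same labelings on almost every sample. If random samples of size $d+1$ are almost surely not shattered, the new class can be chosen with VC dimension at most $5d$ and with Borel ghost-gap suprema. Some loss of dimension is unavoidable. For every large $d$ we construct a class of VC dimension $d$ whose ghost-gap events are null-measurable under every measure, but which under one measure has no Borel-parameterized version of dimension $d$. Finally, we show that a null-measurable class of VC dimension $d$ can be replaced by a countable subclass at the cost of $d$ labels per sample, whatever the sample size. This bound is sharp.
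\end{abstract}

\section{Introduction}

The passage from finite VC dimension to the success of every consistent learner requires a measurability hypothesis \cite{BEHW}. It can fail in ZFC even for a class of Borel sets of VC dimension one \cite{CFR}. The hypotheses in use are of two kinds. Those of Dudley and Pollard describe how the class is presented, by asking for a jointly measurable evaluator over a good parameter space \cite{Dudley,Pollard}. The others ask only that certain quantities in the proof be measurable. They include the $P$-measurability of van der Vaart and Wellner \cite{VdVW}, the well-behavedness of Krapp and Wirth \cite{KW}, and Gupta's condition $\WBm$, under which the one-sided ghost-gap event is measurable in the completed product measure \cite{Gupta}. Gupta's Borel--analytic bridge leads from the first kind to the second: every Borel-parameterized class satisfies $\WBm$.

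This paper asks whether there is a way back. Is a class satisfying $\WBm$ just a Borel-parameterized class in disguise? The literal converse is false, as the singletons of a universally measurable non-analytic set show. But symmetrization sees a class only through the labelings it realizes on a random sample. Call two classes \emph{versions} of each other if these labelings agree almost surely. The question is then whether null-measurability guarantees a Borel-parameterized version, and whether that version can keep the VC dimension. The answer is yes to the first part and no to the second.

The positive answer comes from resampling. We choose a countable random set $Y$ and maps $\pi_j:\X\to Y$ such that, for large $j$, replacing a sample point $z$ by $\pi_j(z)$ does not change the realizable labelings. A labeling of $Y$ then extends to the whole domain by taking limits. The extension loses some information, since every singleton becomes the empty set, for example. We restore it by allowing finitely many exceptional points. On a typical sample, the points where a concept differs from its extension turn out to be shattered, so there are at most $d$ of them. The negative answer comes from the atypical samples, on which a version must still take values and still avoid shattering.

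The closest earlier result is Talagrand's decomposition of a function class into a lifted, separable part and a class of null functions, which preserves the Donsker property \cite{Talagrand}. Our extensions and exceptional points follow that outline. What is new is that they reproduce the finite-sample labelings exactly, with a jointly Borel evaluator and a sharp bound on the exceptional part. The approximation theorems of Adams and Nobel and of van Handel concern separable classes, or individual sets modulo null sets \cite{AN,vH}, and so do not retain these labelings. Replacing a point by a random point of its cell is a device from removal lemmas; see Petrov \cite{Petrov}. His repair uses Tychonoff's theorem and gives measurability only in the completion. Austin and Tao found Ramsey-theoretic obstructions to local repair of hypergraphs \cite{AT}. Our obstruction is of a different, Vitali-like kind.

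We prove the following.
\begin{enumerate}[label=(\arabic*)]
\item A class satisfies $\WBm$ if and only if it has a Borel-parameterized version under every measure. No assumption on VC dimension is needed (Theorem~\ref{thm:converse}).
\item If samples of size $d+1$ are almost surely not shattered, there is such a version with VC dimension at most $5d$ and Borel ghost-gap suprema (Theorem~\ref{thm:finite}).
\item The bound $5d$ cannot be replaced by $d$, even for a class of VC dimension $d$ that satisfies $\WBm$ (Theorem~\ref{thm:separation}).
\item The empirical suprema of a null-measurable class of VC dimension $d$ are almost surely within $d/n$ of those of one countable subclass, for every sample size $n$ (Theorem~\ref{thm:countable}).
\end{enumerate}

The versions depend on the measure, and necessarily so. We do not determine the optimal dimension between $d+1$ and $5d$. All arguments are in ZFC.

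\section{Setting and almost-sure versions}

Let $\X$ be Polish and let $\mu$ be a Borel probability measure on it. Concepts are Borel maps $\X\to\{0,1\}$, identified with sets when convenient, and classes are nonempty. A class is \emph{Borel-parameterized} if it equals $\{e(\theta,\cdot):\theta\in\Theta\}$ for a standard Borel space $\Theta$ and a jointly Borel map $e$. \emph{Null-measurable} means measurable in the completion of the relevant power of $\mu$.

For a target $c$ and samples $S,T\in\X^m$, write $\Emp_S(h,c)$ for the fraction of $S$ on which $h\ne c$, and put
\[
 G_{\Cc,c,m}(S,T)=\max_{h\in\Cc}\bigl(\Emp_T(h,c)-\Emp_S(h,c)\bigr),
 \qquad
 E_{\Cc,c,m,\varepsilon}=\{G_{\Cc,c,m}\ge\varepsilon/2\}.
\]
We call $\Cc$ \emph{$\mu$-regular} if these events are null-measurable for all Borel $c$, all $m\ge1$ and all $\varepsilon>0$. Thus $\WBm(\Cc)$ says that $\Cc$ is $\mu$-regular for every $\mu$. We write $\KWm(\Cc)$ if $G_{\Cc,c,m}$ is Borel for all Borel $c$ and all $m$. By \cite[Theorems~3.1 and~4.1]{Gupta} and their proofs, Borel-parameterized classes satisfy $\WBm$ but need not satisfy $\KWm$.

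The \emph{trace} of $\Cc$ on a tuple $z\in\X^n$ is
\[
 \tr_\Cc(z)=\{h(z):h\in\Cc\}\subseteq\{0,1\}^n,
 \qquad h(z)=(h(z_1),\dots,h(z_n)).
\]
The tuple is \emph{shattered} if its trace is all of $\{0,1\}^n$. For $I\subseteq[n]$ we write $z_I$ for the corresponding subtuple. The trace on $z$ determines the trace on every tuple formed from entries of $z$.

\begin{definition}[Versions]
A class $\Dc$ is a \emph{$\mu$-version} of $\Cc$ if $\tr_\Dc=\tr_\Cc$ outside a $\mu^n$-null set, for every $n$. It is a \emph{Borel $\mu$-version} if it is also Borel-parameterized. We write $\VC_\mu(\Cc)$ for the supremum of those $n$ for which the shattered $n$-tuples do not form a null set.
\end{definition}

Versions have the same ghost gaps almost everywhere, simultaneously for all targets. Every $\mu$-version of $\Cc$, including $\Cc$ itself, has VC dimension at least $\VC_\mu(\Cc)$.

\begin{lemma}[Ghost events determine traces]\label{lem:traces}
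A class $\Cc$ is $\mu$-regular if and only if $\tr_\Cc$ is null-measurable on $\X^n$ for every $n$.
\end{lemma}

\begin{proof}
The gap $G_{\Cc,c,m}(S,T)$ is a function of $\tr_\Cc(S,T)$ and $c(S,T)$. This gives one direction.

For the other, we may assume that $\mu$ is not purely atomic, since otherwise every set is null-measurable. Observe that
\[
 (S,T)\in E_{\Cc,c,m,2}\iff (c(S),1-c(T))\in\tr_\Cc(S,T).
\]
Let $c$ range over a countable algebra of Borel sets that separates points. On a tuple with distinct entries, every labeling has the form $(c(S),1-c(T))$ for some such $c$. Hence $\tr_\Cc$ is null-measurable on injective tuples of even length.

For odd length, Fubini's theorem gives a point $y$ with $\mu\{y\}=0$ such that $z\mapsto\tr_\Cc(z,y)$ is null-measurable on injective tuples; now forget the last coordinate. Finally, on tuples with a given pattern of repetitions, the trace is determined by the trace on a fixed injective subtuple, and coordinate projections pull null sets back to null sets.
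\end{proof}

\section{The converse bridge}

Let $\mathcal P_1,\mathcal P_2,\dots$ be finite Borel partitions of $\X$ into cells of positive measure. For each $j$ and each $A\in\mathcal P_j$, draw a point $y_{j,A}$ from $\mu(\,\cdot\mid A)$, independently. Let $\omega$ be the whole array and $Y$ the countable set of its values. Put $\pi_j(x)=y_{j,A}$ for $x\in A\in\mathcal P_j$. The joint law of finitely many $y_{j,A}$ with distinct indices has bounded density with respect to a power of $\mu$.

Call $z\in\X^n$ \emph{stable} for $\Cc$ and $\omega$ if, for every $i$ and every finite tuple $w$ from $Y\cup\{z_l:l\ne i\}$,
\[
 \tr_\Cc(\pi_j(z_i),w)=\tr_\Cc(z_i,w)\qquad\text{for all large }j.
\]
Subtuples of stable tuples are stable.

\begin{lemma}[Resampling]\label{lem:resampling}
Given countably many $\mu$-regular classes, the partitions can be chosen so that, for every $n$ and almost every pair $(\omega,z)$ with $z\in\X^n$, the tuple $z$ is stable for all of them.
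\end{lemma}

\begin{proof}
By Lemma~\ref{lem:traces}, the trace maps of all the classes in all lengths form a list $\phi_1,\phi_2,\dots$ of finite-valued null-measurable maps. Measurable sets are approximable by finite unions of rectangles. We can therefore choose $\mathcal P_j$ so that each of $\phi_1,\dots,\phi_j$ agrees, outside a set of measure $2^{-j}$, with a map that is constant on products of cells. Null cells can be merged into a cell of positive measure.

Suppose that $(x,w)$ is distributed by a power of $\mu$ and is independent of $\pi_j$. Then $(\pi_j(x),w)$ has the same law and lies in the same product of cells. Hence
\[
 \Pr[\phi_k(\pi_j(x),w)\ne\phi_k(x,w)]\le2^{1-j}\qquad(j\ge k).
\]
Now let $x=z_i$, and let $w$ list the other coordinates of $z$ together with finitely many $y_{j',A}$ with distinct indices. This pair has bounded density and is independent of $\pi_j$ for large $j$. The probability above is therefore $O(2^{-j})$, and the Borel--Cantelli lemma applies. There are only countably many choices to consider.
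\end{proof}

Fix $\Cc$ and $\omega$. A labeled tuple $(x,\sigma)$ is \emph{compatible} with $\theta\in\{0,1\}^Y$ if
\[
 (\sigma,\theta(y))\in\tr_\Cc(x,y)\qquad\text{for every finite tuple $y$ from $Y$}.
\]
For example, $(x,h(x))$ is compatible with $h|_Y$ whenever $h\in\Cc$. An \emph{extension rule} is a Borel map $(\theta,x)\mapsto\tilde\theta(x)$ on $\{0,1\}^Y\times\X$ such that $\tilde\theta(x)=\theta(\pi_j(x))$ for infinitely many $j$. One such rule is $\tilde\theta(x)=\limsup_j\theta(\pi_j(x))$.

\begin{lemma}[Mixing labels]\label{lem:mixing}
Let $z\in\X^n$ be stable, $\tau\in\{0,1\}^n$ and $I\subseteq[n]$. Suppose that $(z_I,\tau_I)$ is compatible with $\theta$ and that $\tau_i=\tilde\theta(z_i)$ for $i\notin I$. Then $(z,\tau)$ is compatible with $\theta$.

In particular, let $h\in\Cc$ and $\theta=h|_Y$, and let $x$ be the subtuple of $z$ on which $h\ne\tilde\theta$. Then every labeling of $x$ is compatible with $\theta$.
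\end{lemma}

\begin{proof}
Fix a tuple $y$ from $Y$. One at a time, replace each $z_i$ with $i\notin I$ by a point $\pi_j(z_i)$ at which $\theta$ equals $\tau_i$. By stability we can take $j$ so large that the trace of $(z,y)$ does not change. In the final tuple, all entries outside $I$ lie in $Y$, and $(\tau,\theta(y))$ labels them according to $\theta$. This labeling belongs to the trace because $(z_I,\tau_I)$ is compatible with $\theta$.

For the second statement, any labeling of $x$ agrees with $h$ on some coordinates and with $\tilde\theta$ on the others. Apply the first statement to $x$.
\end{proof}

\begin{theorem}[Converse bridge]\label{thm:converse}
A class is $\mu$-regular if and only if it has a Borel $\mu$-version. Consequently, $\WBm(\Cc)$ holds if and only if $\Cc$ has a Borel $\mu$-version for every $\mu$.
\end{theorem}

\begin{proof}
A Borel version is $\mu$-regular by the bridge of \cite{Gupta}, and its ghost events differ from those of $\Cc$ by null sets.

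Conversely, let $\Cc$ be $\mu$-regular. By Lemmas~\ref{lem:traces} and~\ref{lem:resampling}, absolute continuity and Fubini's theorem, almost every $\omega$ admits conull Borel sets $\Omega_k\subseteq\X^k$ such that
\begin{enumerate}[label=(T\arabic*)]
\item every tuple in $\Omega_k$ is stable;
\item $x\mapsto\tr_\Cc(x,y)$ is Borel on $\Omega_k$, for every tuple $y$ from $Y$.
\end{enumerate}
Fix such an $\omega$. After shrinking the sets $\Omega_k$, we may assume that their union is closed under taking subtuples and permuting entries. The set $\Omega_0$ consists of the empty tuple.

Let $\Theta$ be the set of triples $(x,\sigma,\theta)$ such that $x\in\bigcup_k\Omega_k$ and $(x,\sigma)$ is compatible with $\theta$. By (T2), this is a standard Borel space. Fix any extension rule, and let $g_{x,\sigma,\theta}$ equal $\sigma_i$ at $x_i$ and $\tilde\theta$ elsewhere. This is well defined because $\sigma\in\tr_\Cc(x)$, and the evaluator is jointly Borel. Let $\Dc$ be the resulting class.

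We claim that $\tr_\Dc(z)=\tr_\Cc(z)$ for every $z\in\Omega_n$. If $h\in\Cc$, then $(z,h(z),h|_Y)\in\Theta$, so $h(z)\in\tr_\Dc(z)$. In the other direction, let $\tau=g_{x,\sigma,\theta}(z)$, and let $I$ index the entries of $z$ that occur in $x$. Then $(z_I,\tau_I)$ is compatible with $\theta$, and Lemma~\ref{lem:mixing} gives $\tau\in\tr_\Cc(z)$.
\end{proof}

\section{Versions of finite VC dimension}

Theorem~\ref{thm:converse} controls the version only on typical samples. We now control it on all samples, using only an almost-sure hypothesis on $\Cc$.

\begin{theorem}[Finite-dimensional versions]\label{thm:finite}
Let $\Cc$ be $\mu$-regular with $\VC_\mu(\Cc)\le d<\infty$. Then $\Cc$ has a Borel $\mu$-version $\Dc$ such that
\begin{enumerate}[label=(\alph*)]
\item $|\tr_\Dc(w)|\le\sum_{k\le d}\binom{2n}{k}$ for every $w\in\X^n$, and hence $\VC(\Dc)\le5d$;
\item the trace maps of $\Dc$ are Borel, and hence $\KWm(\Dc)$ holds.
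\end{enumerate}
\end{theorem}

\begin{proof}
The shattered tuples of length greater than $d$ form null sets. In the proof of Theorem~\ref{thm:converse} we may therefore also require:
\begin{enumerate}[label=(T3)]
\item $\Cc$ shatters no tuple $(x,y)$ with $x\in\Omega_k$, $y\in Y^l$ and $k+l>d$.
\end{enumerate}
Let $K$ be the compact set of those $\theta\in\{0,1\}^Y$ that are compatible with the empty tuple.

We first choose an extension rule that is a true limit on $K$, by the standard bounded-alternation argument for VC classes (see \cite{Simon}). For $x\in\X$, color each set $\{j_0<\dots<j_d\}\subseteq\N$ by $\tr_\Cc(\pi_{j_0}(x),\dots,\pi_{j_d}(x))$. The usual proof of Ramsey's theorem, run with least choices, gives an infinite homogeneous set $J(x)$ as a Borel function of $x$. By (T3), its color omits some word of length $d+1$. For $\theta\in K$, this word is not a subsequence of $(\theta(\pi_j(x)))_{j\in J(x)}$, so that sequence is eventually constant. Put
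\[
 \tilde\theta(x)=\limsup_{j\in J(x)}\theta(\pi_j(x)).
\]

Say that a tuple $x$ is \emph{free for $\theta$} if $x\in\bigcup_k\Omega_k$ and every labeling of $x$ is compatible with $\theta$. This implies $\theta\in K$, and it passes to subtuples and permutations. Let $\Dc$ consist of the concepts obtained from some $\tilde\theta$ by flipping its values on a tuple that is free for $\theta$. This is a Borel-parameterized subclass of the version built in Theorem~\ref{thm:converse}. By the second part of Lemma~\ref{lem:mixing}, it still realizes $h(z)$ for all $h\in\Cc$ and $z\in\Omega_n$. Thus it is a Borel $\mu$-version.

It suffices to prove (a) and (b) on injective tuples $w\in\X^n$. Let $K_I(w)$ be the closed set of those $\theta$ for which $w_I$ is free. Then
\begin{equation}\label{eq:trace}
 \tr_\Dc(w)=\bigcup_{I\subseteq[n]}\{\tilde\theta(w)\oplus\one_I:\theta\in K_I(w)\}.
\end{equation}

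For (a), suppose that the functions $\tilde\theta$ with $\theta\in K_I(w)$ shatter $w_L$, where $L$ may meet $I$. Finitely many $\theta$ witness this. For each $l\in L$, choose $j\in J(w_l)$ so large that $y_l=\pi_j(w_l)$ satisfies $\theta(y_l)=\tilde\theta(w_l)$ for all of them. By freeness, $\Cc$ shatters $(w_I,y)$. So $|I|+|L|\le d$ by (T3). The Sauer--Shelah lemma and Vandermonde's identity now give
\[
 |\tr_\Dc(w)|\le\sum_{a+b\le d}\binom na\binom nb=\sum_{k\le d}\binom{2n}{k}.
\]
If $n>5d$, this is at most $2^{2nH(1/10)}<2^n$, where $H$ is the binary entropy and $H(1/10)<0.47$.

For (b), fix $I$ and $\tau$. The set of pairs $(w,\theta)$ with $\theta\in K_I(w)$ and $\tilde\theta(w)=\tau$ is Borel. Its sections over $w$ are $\sigma$-compact, because on $K$ the equation $\tilde\theta(w_i)=\tau_i$ says that $\theta(\pi_j(w_i))=\tau_i$ for all large $j\in J(w_i)$. By the Arsenin--Kunugui theorem, a Borel set with $\sigma$-compact sections has Borel projection \cite[Theorem~18.18]{Kechris}. Now use \eqref{eq:trace}.
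\end{proof}

\begin{remark}
For VC classes, the conditions $\WBm$, $\KWm$ and Borel parameterization therefore describe the same almost-sure traces under any fixed measure. In particular, no VC class can make Gupta's separation of $\WBm$ from $\KWm$ persist in all of its versions.
\end{remark}

\section{A strict separation from Borel parameterization}

A separation does persist if the version is required to keep the VC dimension.

\begin{theorem}[Strict separation]\label{thm:separation}
For every sufficiently large $d$ there are a Polish space $\X$, a Borel probability measure $\mu$, and a class $\Cc$ of Borel concepts such that
\begin{enumerate}[label=(\alph*)]
\item $\VC(\Cc)=d$;
\item $\Cc$ satisfies $\WBm$;
\item if $\Dc$ is Borel-parameterized and $\tr_\Dc\supseteq\tr_\Cc$ holds $\mu^n$-almost everywhere for all $n$, then $\VC(\Dc)>d$.
\end{enumerate}
In particular, $\Cc$ has neither a Borel $\mu$-version nor a Borel-parameterized superclass of VC dimension $d$.
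\end{theorem}

The class will contain concepts that mark two reals $u,v$ and have a boundary point at $r-u-v$, for dyadic $r$. A random sample never contains all three points. A version must nevertheless label the boundary point for almost every pair $u,v$. We first show that this cannot be done both measurably and coherently. We then arrange that any incoherence shatters $d+1$ points.

\subsection{A coloring with no measurable imitation}

Let $\Dy=\Z[1/2]$ and let $\lambda:\Dy\to\Z/3$ be the ring homomorphism. By choosing a representative of each coset of $\Dy$, extend $\lambda$ to $\R$ so that
\[
 \lambda(x+s)=\lambda(x)+\lambda(s)\qquad(x\in\R,\ s\in\Dy).
\]
Put $\Dy^*=\{s\in\Dy:s>0,\ \lambda(s)\ne0\}$. For $x,\delta\in\R$, define
\[
 R(x,\delta)=
 \begin{cases}
 \bigl(\sgn\delta,\ n\bmod4,\ \lfloor2^nx\rfloor\bmod48\bigr)&\text{if }2^{-n-1}<|\delta|\le2^{-n},\ n\in\Z,\\
 \lambda(x)&\text{if }\delta=0.
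 \end{cases}
\]
We call $n$ the \emph{level} of $\delta$. The map $R$ takes values in a set $V$ of $387$ colors, and the color determines $\sgn\delta$.

Let $P=\{\bx\in\R^3:x_1+x_2+x_3\in\Dy\}$. This is a countable union of planes, and we give each its Lebesgue measure.

\begin{definition}[Imitation]
A map $\chi:P'\to V^3$ on a conull set $P'\subseteq P$ is an \emph{imitation} if the following holds. For any set of at most $60$ triples in $P'$ and any $\eta>0$, there are functions $\alpha_1,\alpha_2,\alpha_3:\R\to(-\eta,\eta)$ such that each of these triples satisfies
\[
 \chi_i(\bx)=R\bigl(x_i+\alpha_i(x_i),\delta(\bx)\bigr)\quad(i=1,2,3),
 \qquad\text{where }\delta(\bx)=\sum_{i=1}^3\alpha_i(x_i).
\]
We say that $\alpha$ \emph{realizes} these triples.
\end{definition}

The map $\chi_i(\bx)=\lambda(x_i)$ is an imitation, with $\alpha=0$.

\begin{proposition}\label{prop:imitation}
No imitation is Lebesgue measurable.
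\end{proposition}

The majority argument in Steps 2 and 3 is in the spirit of linearity testing \cite{BLR}.

\begin{proof}
Suppose that $\chi$ is a measurable imitation. We may shrink $P'$ so that it is invariant under the countable group $\Dy^3$. Write $\sgn\chi(\bx)$ for the sign recorded in $\chi_1(\bx)$; it equals $\sgn\delta(\bx)$ in every realization of $\bx$.

Let $U=\{u\in\{-2,\dots,2\}^3:u_1+u_2+u_3=0\}$. For $s\in\Dy^*$, the \emph{$s$-grid} of $\bx\in P'$ is the set $\bx+sU$ of $19$ triples. Call $\bx$ \emph{$s$-flat} if $\chi$ is constant on its $s$-grid. Throughout, $\eta$ is taken sufficiently small in terms of the grid steps involved.

\medskip\noindent
\emph{Step 1: on a flat grid the increments dominate.}
Let $\alpha$ realize the grid of an $s$-flat triple $\bx$. Write $\delta_u=\delta(\bx+su)$ and $\Delta=\max_{u\in U}|\delta_u|$, and consider the twelve \emph{increments}
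\[
 a_{i,k}=\alpha_i(x_i+(k+1)s)-\alpha_i(x_i+ks),\qquad 1\le i\le3,\quad -2\le k\le1.
\]
We claim that they have a common sign and that each exceeds $\Delta$ in absolute value.

For $i\ne i'$ we have $a_{i,k}-a_{i',0}=\delta_u-\delta_{u'}$, where $u,u'\in U$ are given by $(u_i,u_{i'})=(k+1,0)$ and $(u'_i,u'_{i'})=(k,1)$. Hence any two increments differ by at most $4\Delta$. It suffices to refute the assumption that all of them have absolute value at most $5\Delta$.

Suppose first that $\Delta=0$, so that all increments vanish. The values of $\chi_1$ at $\bx$ and at $\bx+s(1,-1,0)$ are then $\lambda(t)$ and $\lambda(t+s)$, where $t=x_1+\alpha_1(x_1)$. These differ, contrary to flatness.

Suppose next that $|\delta_u|=\Delta>0$. Subtracting $1$ from a largest coordinate of $u$ and adding $1$ to a different, smallest coordinate gives a point $v\in U\cap\{-1,0,1\}^3$. So $u$ is a vertex of the hexagon
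\[
 v+\{\text{permutations of }(-1,0,1)\}\subseteq U.
\]
The sums of $\delta$ over the even and over the odd permutations are equal, since they consist of the same nine values of the $\alpha_i$. Thus another vertex $u'$ has $|\delta_{u'}|\ge\Delta/5$. The levels of $\delta_u$ and $\delta_{u'}$ differ by at most $3$, and by flatness they agree modulo $4$. So they have a common value $n$.

Choose $i$ with $k=u_i-u'_i\in\{\pm1,\pm2\}$. The perturbed $i$th coordinates of the two triples differ by $ks$ plus an error of at most $10\Delta\le10\cdot2^{-n}$. Since $\Delta<3\eta$, the level $n$ is large, so $2^nks$ is an integer divisible by $16$. It is not divisible by $3$, so it is $\pm16$ modulo $48$. The two floors recorded by $\chi_i$ differ by this integer plus an error of at most $10$. They are therefore distinct modulo $48$, again contrary to flatness. This proves the claim.

\medskip\noindent
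\emph{Step 2: each small step has a typical sign.}
Identify $Q=[0,1]^2$ with a subset of $P$ by $(x,y)\mapsto(x,y,-x-y)$, and put $e_1=(1,0,0)$. Translation is continuous in measure. So for each fixed $r\in\Dy$,
\begin{equation}\label{eq:flat}
 \Pr_{\bx\in Q}[\,\bx+re_1\text{ is $s$-flat}\,]\longrightarrow1\qquad(s\to0,\ s\in\Dy^*).
\end{equation}
Choose $s_*\in(0,1/2]$ such that, for $r=0$, this probability is at least $0.99$ for all $s$ in $\Dy_0=\Dy^*\cap(0,s_*]$.

For an $s$-flat $\bx\in Q$, put $f_s(\bx)=\sgn\chi(\bx+se_1)$. Call the $s$-grid of $\bx$ together with $\bx+se_1$ its \emph{$s$-block}; it has $20$ triples. We have $\delta(\bx+se_1)=\delta(\bx)+a_{1,0}$. By Step 1, $f_s(\bx)$ is therefore the common sign of the increments in any realization of the block.

Two $s$-flat points of $Q$ that share a coordinate have an increment in common. Realizing their blocks together shows that $f_s$ agrees on them. Now let $s\in\Dy_0$. For independent uniform $x,y,x',y'$, the points $(x,y)$, $(x,y')$ and $(x',y')$ are all $s$-flat with probability at least $0.97$. If $p_\pm$ is the measure of the $s$-flat points with $f_s=\pm1$, it follows that $\max(p_+,p_-)\ge p_+^2+p_-^2\ge0.97$. Hence there are a sign $\sigma(s)$ and a set $Q_s\subseteq Q$ of $s$-flat points, of measure at least $0.97$, on which $f_s=\sigma(s)$.

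\medskip\noindent
\emph{Step 3: the typical sign is constant.}
Suppose that $s,s',s+s'\in\Dy_0$ and $\sigma(s)=\sigma(s')$. Since $s\le1/2$, there is $(x,y)\in Q_s\cap Q_{s+s'}$ with $(x+s,y)\in Q_{s'}$. Realize the three corresponding blocks together. The identity
\[
 \alpha_1(x+s+s')-\alpha_1(x)=[\alpha_1(x+s)-\alpha_1(x)]+[\alpha_1(x+s+s')-\alpha_1(x+s)]
\]
gives $\sigma(s+s')=\sigma(s)$.

For a small power of two $t$, we get $\sigma(2t)=\sigma(t)$. Every larger multiple of $t$ in $\Dy_0$ is obtained from a smaller one in $\Dy_0$ by adding $t$ or $2t$. By induction all these multiples have the same sign. Any two elements of $\Dy_0$ are multiples of one such $t$, so $\sigma$ is constant.

\medskip\noindent
\emph{Step 4: the typical sign is not constant.}
Fix $r\in\Dy_0$. Choose $s=2^{-j}<r$ with $\lambda(s)=(-1)^j\ne\lambda(r)$, so that $r-s\in\Dy_0$. If $j$ is large, \eqref{eq:flat} gives a point $\bx\in Q_s\cap Q_{r-s}$ such that $\bx+re_1$ is $s$-flat. Realize together the $s$-block of $\bx$, the $s$-grid of $\bx+re_1$, and the triple $\bx+(r-s)e_1$. The two grids have the same increments in the second coordinate, so all increments of the second grid have sign $\sigma(s)$. By Step 1 for that grid,
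\[
 \delta(\bx+(r-s)e_1)=\delta(\bx+re_1)-[\alpha_1(x_1+r)-\alpha_1(x_1+r-s)]
\]
has sign $-\sigma(s)$. But its sign is $f_{r-s}(\bx)=\sigma(r-s)$. This contradicts Step 3.
\end{proof}

\subsection{The concept class}

Take three disjoint copies $\R_1,\R_2,\R_3$ of the line, and the countable set $N=\Dy\times\{1,2,3\}\times V$ of \emph{names}. For a name $a=(r,i,b)$ and points $u,v$, one on each of the two lines other than $\R_i$, define the \emph{test}
\[
 H(a,u,v)=\{a,u,v\}\cup\{x\in\R_i:R(x,x+u+v-r)=b\}.
\]
An \emph{auxiliary set} consists of a name $(r,i,b)$, at most one point of $\R_i$, and at most one point from the union of the other two lines. Let $\Hc$ be the class of all tests and auxiliary sets. Note that
\begin{equation}\label{eq:unique}
 H(a,u,v)\text{ is the only member of $\Hc$ containing $a$, $u$ and $v$}.
\end{equation}

\begin{lemma}\label{lem:H}
The class $\Hc$ has finite VC dimension.
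\end{lemma}

\begin{proof}
Apart from at most three points, each member is empty or has the form $\{x\in\R_i:R(x,x-t)=b\}$. So it suffices to show that, for $k$ distinct reals $x_l$, the number of vectors $(R(x_l,x_l-t))_{l\le k}$ with $t\in\R$ is polynomial in $k$.

Set aside the $k$ values $t=x_l$. Let $x_*$ be a nearest point to $t$, put $\rho=|t-x_*|$, and call $x_l$ \emph{near} if $|x_l-x_*|\le2\rho$. There are at most $k^2$ possibilities for $x_*$ and the set of near points; fix one. The near points lie in $\{x:\rho\le|x-t|\le3\rho\}$. This set splits into a bounded number of intervals on which $R(x,x-t)$ is constant, so the near points can be colored in only $k^{O(1)}$ ways. For any other point, $x_l-t$ has the sign of $x_l-x_*$ and is within a factor $2$ of it. Its color is then determined by comparing $t$ with a bounded number of reals that depend only on $x_l$ and $x_*$. Together these points can be colored in only $O(k)$ ways.
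\end{proof}

Put $q=400$. A \emph{cell} is a single name or an open interval with rational endpoints in one of the lines. A \emph{constraint} is a tuple $\gamma=(A_1,\dots,A_q;F)$, where the $A_l$ are disjoint cells and $F\subseteq\{0,1\}^q$ satisfies
\[
 F\not\subseteq\tr_\Hc(w)\qquad\text{for every }w\in A_1\times\dots\times A_q.
\]
There are countably many constraints. There is at least one, since no member of $\Hc$ contains two names.

Fix $p\ge3$. Give each constraint $\gamma$ its own set $B_\gamma$ of $p$ new points, called \emph{tags}, and let $B=\bigcup_\gamma B_\gamma$. The domain is
\[
 \X=\R_1\sqcup\R_2\sqcup\R_3\sqcup N\sqcup B,
\]
with $N$ and $B$ discrete. Let $\mu$ be equivalent to Lebesgue measure on each line and give positive mass to every name and tag. The class $\Cc$ consists of
\begin{enumerate}[label=(\roman*)]
\item the sets $H\cup B$ with $H\in\Hc$;
\item for each constraint $\gamma=(A_1,\dots,A_q;F)$, its \emph{fillers}
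\[
 B'\cup\bigcup_{l:\tau_l=1}A_l\qquad(B'\subseteq B_\gamma,\ \tau\in\{0,1\}^q),
\]
except for those with both $B'=B_\gamma$ and $\tau\in F$.
\end{enumerate}
All these sets are Borel, since $\lambda$ affects each test at no more than one point.

Outside $B$, every concept is a member of $\Hc$ or a union of at most $q$ cells. By Lemma~\ref{lem:H}, shattered subsets of $\X\setminus B$ have size at most some $d_0$ that does not depend on $p$. Take any $p\ge3$ for which $d=p+q-1$ is at least $d_0+2$.

\subsection{Proof of the separation}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
For (a), let $Z$ be a finite shattered set. If $Z$ has at most two tags, then $|Z|\le d_0+2\le d$. Otherwise any two of its tags lie in a concept that omits a third. That concept is a filler, so all tags of $Z$ belong to one $B_\gamma$. The concepts that contain one of these tags and omit another are fillers of $\gamma$, and they shatter $Z\setminus B$. Hence the points of $Z\setminus B$ lie in distinct cells of $\gamma$.

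Thus $|Z|\le p+q$, with equality only if $Z$ consists of $B_\gamma$ and the entries of some $w\in\prod_lA_l$. In that case, the labelings equal to $1$ on $B_\gamma$ and to some $\tau\in F$ on $w$ must come from sets of type (i). This gives $F\subseteq\tr_\Hc(w)$, contrary to the definition of a constraint. So $\VC(\Cc)\le d$. Equality holds because the fillers of $\gamma$ shatter $p-1$ of its tags together with one point from each of its cells.

For (b), let $\nu$ be any Borel probability measure. Let $\lambda'$ equal $\lambda$ at the countably many reals that are atoms of $\nu$ on one of the lines, and $0$ elsewhere. Form $\Cc'$ by using $\lambda'$ in the tests, leaving the tags, fillers and auxiliary sets unchanged. This class is Borel-parameterized.

By Fubini's theorem, almost every $\nu$-sample has the following property: if three of its points, one on each line, have dyadic sum, then all three are atoms. A test $H(a,u,v)$ with $a=(r,i,b)$ can differ from its primed counterpart only if $b\in\Z/3$ and the point $t=r-u-v\in\R_i$ is not an atom. In that case they differ only at $t$, and both are contained in $\{a,u,v,t\}$. If $t$ belongs to a sample with the property above, then $u$ or $v$ does not. On that sample, each of the two tests therefore agrees with an auxiliary set. So $\Cc'$ is a Borel $\nu$-version of $\Cc$, and $\Cc$ is $\nu$-regular.

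For (c), suppose that $\Dc$ is as stated but has VC dimension at most $d$. We will construct a measurable imitation.

\medskip\noindent
\emph{Fillers are forced.}
Let $f$ be a filler and $k\ge1$. The $\varepsilon$-net theorem \cite{BEHW} applies to the Borel-parameterized VC class $\{g\mathbin{\triangle}f:g\in\Dc\}$. It says that for a large sample, with positive probability, every $g\in\Dc$ that agrees with $f$ on the sample has $\mu(g\ne f)<2^{-k}$. By hypothesis, such a $g$ exists on almost every sample. This gives a sequence in $\Dc$ that converges to $f$ almost everywhere. There are countably many fillers. Hence there is a conull set $\X_0$, necessarily containing $N\cup B$, such that $\Dc$ realizes the labeling of every filler on every finite subset of $\X_0$.

\medskip\noindent
\emph{Traces are approximable.}
For an injective tuple $w\in(\X_0\setminus B)^q$, let $F(w)$ be the set of $\tau\in\{0,1\}^q$ such that, for every finite $B'\subseteq B$, some $g\in\Dc$ contains $B'$ and has $g(w)=\tau$. We claim that for all disjoint cells $A_l\ni w_l$,
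\begin{equation}\label{eq:transfer}
 F(w)\subseteq\tr_\Hc(w^*)\qquad\text{for some }w^*\in A_1\times\dots\times A_q.
\end{equation}
Otherwise $\gamma=(A_1,\dots,A_q;F(w))$ is a constraint. On $B_\gamma$ and $w$, the class $\Dc$ realizes all the labelings given by fillers of $\gamma$. It realizes the remaining ones by the definition of $F(w)$. It therefore shatters $p+q=d+1$ points, a contradiction.

\medskip\noindent
\emph{Reading off the colors.}
Call a finite set $Z\subseteq\X\setminus B$ \emph{covered} if, for every finite $B'\subseteq B$, some member of $\Dc$ contains $Z\cup B'$. If $Z$ consists of entries of $w$, then it is covered if and only if some $\tau\in F(w)$ equals $1$ on it. To see this, exhaust $B$ by an increasing sequence of finite sets and apply the pigeonhole principle to the labelings of $w$.

Fix $r\in\Dy$ and $i$. For $\bx$ with sum $r$, regard $x_j$ as a point of $\R_j$, and let $u,v$ be the two coordinates other than $x_i$. Names and tags have positive mass, and the projection $\bx\mapsto(u,v)$ pulls null sets back to null sets. So for almost every such $\bx$, all three coordinates lie in $\X_0$, and $\{(r,i,b),u,v\}$ is covered for every $b\in V$.

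For these $\bx$, we claim that $\{(r,i,b),x_1,x_2,x_3\}$ is covered for some $b$. Let $w$ list the three coordinates and the $387$ names $(r,i,b)$, padded with other names. If the claim fails, then for each $b$ some labeling in $F(w)$ equals $1$ on $(r,i,b),u,v$ and $0$ on $x_i$. By \eqref{eq:transfer} and \eqref{eq:unique}, there is a triple $\bx^*$ for which $R(x_i^*,x_1^*+x_2^*+x_3^*-r)$ differs from every $b\in V$. This is absurd.

Let $\chi_i(\bx)$ be the first $b$ that satisfies the claim. This defines $\chi$ on a conull subset of $P$. It is Lebesgue measurable, because being covered is a countable intersection of analytic conditions.

Finally, take at most $60$ triples in the domain of $\chi$, and let $\eta>0$. List without repetition their coordinates and the names $(x_1+x_2+x_3,i,\chi_i(\bx))$. This gives at most $360$ points, which we pad with other names to a tuple $w$ of length $q$. Apply \eqref{eq:transfer} with intervals of length less than $\eta$. Let $\alpha_i$ be the displacement from $w$ to $w^*$ on the listed points of $\R_i$, and $0$ elsewhere. For each triple and each $i$, some member of $\Hc$ contains the chosen name and the three displaced coordinates. By \eqref{eq:unique}, this says that $\chi_i(\bx)=R(x_i+\alpha_i(x_i),\delta(\bx))$. Thus $\chi$ is a measurable imitation, contradicting Proposition~\ref{prop:imitation}.
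\end{proof}

\section{Consequence for empirical suprema}

Many inequalities for empirical processes are stated only for countable classes. A null-measurable VC class need not have a countable version, as the class of singletons shows. The next result measures the defect exactly.

\begin{theorem}[Countable up to $d$ labels]\label{thm:countable}
Let $\Cc$ be $\mu$-regular with $\VC_\mu(\Cc)\le d$. There is a countable subclass $\Cc_0\subseteq\Cc$ such that the following holds for every $n$ and almost every $z\in\X^n$. For every $h\in\Cc$ and every $\eta>0$, some $h_0\in\Cc_0$ satisfies
\[
 \mu(h\ne h_0)<\eta\qquad\text{and}\qquad|\{i:h(z_i)\ne h_0(z_i)\}|\le d.
\]
Consequently, if $\mu_n$ is the empirical measure of an i.i.d.\ sequence, then almost surely, for all $n$,
\[
 0\le\sup_{h\in\Cc}|\mu_n(h)-\mu(h)|-\sup_{h\in\Cc_0}|\mu_n(h)-\mu(h)|\le\frac dn.
\]
Likewise $0\le G_{\Cc,c,m}-G_{\Cc_0,c,m}\le d/m$ almost everywhere, simultaneously for all targets $c$.
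\end{theorem}

\begin{proof}
Let $O$ range over those members of a countable base of $L^1(\mu)$ that meet $\Cc$. Any family of Borel sets has a countable subfamily whose union contains each member up to a null set. Apply this to the sets $\{w\in\X^k:h(w)=\tau\}$ with $h\in\Cc\cap O$, for each $k$ and $\tau$. We obtain a countable class $\Cc_O\subseteq\Cc\cap O$ such that, for each $h\in\Cc\cap O$,
\begin{equation}\label{eq:essential}
 h(w)\in\tr_{\Cc_O}(w)\qquad\text{for almost every tuple $w$ of each length}.
\end{equation}
Put $\Cc_0=\bigcup_O\Cc_O$, and apply Lemma~\ref{lem:resampling} to $\Cc$ and all the $\Cc_O$. Almost every $z$ has two properties: it is stable for all these classes for almost every $\omega$, and $\Cc$ shatters no subtuple of $z$ of length $d+1$. Fix such a $z$.

Given $h$ and $\eta$, choose $O\ni h$ of diameter less than $\eta$. We choose $\omega$ only now. By \eqref{eq:essential} and absolute continuity, we can choose it so that $z$ is stable and $h(y)\in\tr_{\Cc_O}(y)$ for every tuple $y$ from $Y$. Put $\theta=h|_Y$ and use the $\limsup$ extension rule. Lemma~\ref{lem:mixing} for $\Cc_O$, with $I=\emptyset$, gives $h_0\in\Cc_O$ with $h_0(z)=\tilde\theta(z)$. By the second part of that lemma for $\Cc$, the subtuple of $z$ on which $h\ne\tilde\theta$ is shattered by $\Cc$. It therefore has length at most $d$. The bounds on the suprema follow on letting $\eta\to0$.
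\end{proof}

The constant $d$ is sharp. Let $\mu$ be nonatomic and let $\Cc$ consist of the sets with at most $d$ points. Almost every sample misses all members of a given countable subclass, so for $n\ge d$ the two suprema are $d/n$ and $0$.

\section{Discussion and open problems}

\paragraph{Dependence on the measure.}
A class that is a version of $\Cc$ under every measure, including the finitely supported ones, has the same trace on every tuple. If $\Cc$ consists of the singletons of a universally measurable non-analytic set, no Borel-parameterized class has these traces. The order of quantifiers in Theorem~\ref{thm:converse} therefore cannot be reversed.

\paragraph{Where the extra generality lies.}
The condition $\WBm$ tests traces only against powers of a measure. Apart from their atoms, these give no mass to the planes $x_1+x_2+x_3=r$. A class may thus make nonmeasurable choices on these planes, and Theorem~\ref{thm:separation} shows that such choices can lower its VC dimension. The traces of a Borel-parameterized class are measurable on the planes as well.

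\paragraph{A removal lemma for shattering.}
Let $b_\mu(\Cc)$ be the least VC dimension of a Borel $\mu$-version of a $\mu$-regular class $\Cc$. Theorem~\ref{thm:finite} gives
\[
 \VC_\mu(\Cc)\le b_\mu(\Cc)\le5\VC_\mu(\Cc).
\]
Shattering on a null set of samples can thus be removed in a Borel way, up to a constant factor. By Theorem~\ref{thm:separation}, the first inequality can be strict.

\begin{openproblem}[The price of a Borel version]
How large can $b_\mu(\Cc)$ be when $\VC_\mu(\Cc)=d$? In particular, is the difference unbounded?
\end{openproblem}

\begin{openproblem}[Small dimensions]
What is the least $d$ for which Theorem~\ref{thm:separation} holds?
\end{openproblem}

\begin{thebibliography}{99}

\bibitem{AN}
T.~M. Adams and A.~B. Nobel.
Uniform approximation of Vapnik--Chervonenkis classes.
\emph{Bernoulli} 18(4):1310--1319, 2012.

\bibitem{CFR}
M.~J. de Arruda Campos, G.~Fernandes, and V.~de Oliveira Rodrigues.
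A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC.
arXiv:2608.30246, 2026.

\bibitem{AT}
T.~Austin and T.~Tao.
On the testability and repair of hereditary hypergraph properties.
arXiv:0801.2179, 2008.

\bibitem{BLR}
M.~Blum, M.~Luby, and R.~Rubinfeld.
Self-testing/correcting with applications to numerical problems.
\emph{J. Comput. System Sci.} 47(3):549--595, 1993.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{J. ACM} 36(4):929--965, 1989.

\bibitem{Dudley}
R.~M. Dudley.
A course on empirical processes.
In \emph{Lecture Notes in Mathematics} 1097. Springer, 1984.

\bibitem{Gupta}
D.~Gupta.
Null measurability at the symmetrization interface in VC learning.
arXiv:2604.25028, 2026.

\bibitem{vH}
R.~van Handel.
The universal Glivenko--Cantelli property.
arXiv:1009.4434, 2010.

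\bibitem{Kechris}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem{KW}
L.~S. Krapp and L.~Wirth.
Measurability in the fundamental theorem of statistical learning.
arXiv:2410.10243, 2024.

\bibitem{Petrov}
F.~Petrov.
General removal lemma.
arXiv:1309.3795, 2013.

\bibitem{Pollard}
D.~Pollard.
\emph{Convergence of Stochastic Processes}.
Springer, 1984.

\bibitem{Simon}
P.~Simon.
Rosenthal compacta and NIP formulas.
arXiv:1407.5761, 2014.

\bibitem{Talagrand}
M.~Talagrand.
Measurability problems for empirical processes.
\emph{Ann. Probab.} 15(1):204--212, 1987.

\bibitem{VdVW}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}.
Springer, 1996.

\end{thebibliography}

\end{document}
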